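# Fourier Phase Retrieval at Constant Dose: Sharp Edges Suffice, Soft Edges Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical phase retrieval problem asks for an image given the magnitudes of its oversampled Fourier transform, with no mask and no reference wave. Almost every image is determined by exact data, but this does not say how to find it or how much noise can be tolerated. We study both questions for $N\times N$ images with independent complex Gaussian pixels.

If the image ends in a sharp edge, we recover it to any fixed accuracy in $O(N^2\log N)$ operations, at a noise level that does not depend on $N$. In particular, a constant number of photons per pixel suffices, which is optimal in $N$. If the image instead fades out at its boundary to order $p$, then no estimator, efficient or not, correlates with it from $o(\log^pN)$ photons per pixel. Our algorithm finds the phases in small patches of the detector by following complex zeros. It then aligns the patches using long-range correlations created by the edge.

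## 1 Introduction

We want to recover a complex image $x^*$ with $n=N^2$ pixels from one noisy diffraction pattern. Let $N$ be odd, and index the pixels by $j\in\mathbb Z^2$ with $|j|_\infty<N/2$. The data are

$$y_t=|F(t)+\sigma w_t|,\quad t\in\mathbb Z_M^2,\qquad\text{where } F(z)=\frac1N\sum_jx^*_j\,e^{2\pi i\,j\cdot z/M}.\tag{1}$$

The $w_t$ are independent standard complex Gaussians, and $M/N$ is any fixed ratio above two. We also consider independent photon counts with law $\mathrm{Poisson}(\lambda|F(t)|^2)$, and call $\lambda$ the *dose*.

The methods of Gerchberg and Saxton [13] and Fienup [11] were invented for Fourier data. Netrapalli, Jain and Sanghavi [23] gave the first global guarantee for such a method, with resampling, after replacing the Fourier vectors by independent Gaussian ones. They noted that the uniqueness theorems for Fourier data [7, 14] leave the algorithmic question open.

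We keep the Fourier vectors and put the randomness in the image. We take $x^*_j=s(j/N)g_j$, with independent standard complex Gaussians $g_j$ and a deterministic *profile* $s:[-\frac12,\frac12]^2\to[0,1]$. This is the usual model of a rough object under coherent illumination. For $s\equiv1$ the direction of $x^*$ is uniformly distributed.

**Our contribution**:

- If $s$ is even, Lipschitz and bounded below, so that the image has a sharp edge, then dose $\mathrm{poly}(1/\epsilon)$ gives relative error $\epsilon$ in $\mathrm{poly}(1/\epsilon)\,n\log n$ operations. The same holds in every higher dimension.
- If $s$ vanishes at the boundary to order $p$, then dose $\Omega(\log^pN)$ is necessary. For the standard smooth bump, no polylogarithmic dose suffices.

Practitioners have long found objects with sharp edges easier to reconstruct [12]. Our two theorems show that the edge changes the order of the required dose.

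**Difference from alternating minimization**: Like the algorithm of [23], ours estimates the missing phases and then solves a least squares problem. However, it iterates over spatial scales, and we prove nothing about the error reduction iteration itself. The exponents in $\mathrm{poly}(1/\epsilon)$ are enormous. The result settles the dependence on $N$ and is not a practical method.

Section 2 fixes notation, Section 3 gives the algorithm and Section 4 analyzes it. Section 5 treats soft edges. The longer proofs are in the appendices.

### 1.1 Related Work

**Random measurements**: Waldspurger [26] removed the resampling from [23]. There are also global guarantees for patterns taken through several random masks [8, 15]. These results rely on randomness in the measurements, which (1) does not have.

**Unmasked Fourier data**: Izraelevitz and Lim [17] and Lane, Fright and Bates [19] reconstruct by tracking the complex zeros of the intensity. Our local step is a quantitative, windowed version of their idea. Noll and Rondepierre [24] prove local convergence of error reduction. Brabec et al. [6] give a fast algorithm for a restricted class of objects, including those with a dominant pixel. Barnett et al. [4] show that smooth objects lead to ill-conditioning, and Elser and Eisebitt [10] argue for a noise threshold by counting information. We know of no published efficient algorithm for (1) that provably tolerates noise independent of $N$.

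**Synchronization**: Designed measurements have been used to reduce phase retrieval to synchronization [2, 16]. On the planar grid, Abbe et al. [1] synchronize signs by a multiscale method. They also prove that phases cannot be synchronized from noisy comparisons of neighbors, an instance of the Mermin–Wagner phenomenon [21]. Our lower bound adapts the slowly varying rotations used in that theory [25]. Our upper bound parallels the fact that long-range interactions restore order [18]. Support constraints are also used to estimate phase errors in radar autofocus [22].

## 2 Notation

Fix $\gamma>0$ and assume $2+\gamma\le M/N\le1/\gamma$. Put $\alpha=\pi N/M$. A profile is *hard* if $s(-\xi)=s(\xi)$, $s\ge\gamma$, and $s$ is $1/\gamma$-Lipschitz. Constants $c,C$ depend only on $\gamma$ and on any subscripts. Standard complex Gaussians satisfy $\mathbb E|g|^2=1$.

We write $F_x$ for the transform in (1) of an image $x$, and $X(t)=F(t)+\sigma w_t$. The *twin* of $x$ is $\check x_j=\overline{x_{-j}}$. The distance from $x$ to the nearest unimodular multiple of $x^*$ or $\check x^*$ is $\mathrm{dist}(x,x^*)$.

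We identify $\mathbb C$ with $\mathbb R^2$. Global phase and twinning then act on $F$ as the group $O(2)$. For a hard profile, the law of $X$ is stationary and $O(2)$-invariant, and its covariance operator has norm at most $C$. We use $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_p$ for $L^p$ norms of random variables, and $\operatorname{avg}$ for averages.

## 3 Algorithm

Given $\epsilon$, let $\Lambda=\lceil C_0/\epsilon\rceil$ and $B=4\Lambda^{10}$. Choose $K\ge1$ so that $L=\lfloor M/B^K\rfloor$ lies in $[B^{10^6},B^{10^6+1})$. Put $\rho=L\Lambda^{1/4}$ and $\sigma_0=\rho^{-C_1}$. The constant $C_1$ is fixed in Appendix A.2, and $C_0$ is chosen last. Only $K$ grows with $N$.

Tile $[0,LB^K)^2$ by *level-$r$ blocks*, which are squares of side $L_r=LB^r$. A block of positive level has $B\times B$ children.

**Edge sums.** For an $\mathbb R^2$-valued field $V$ and a rectangle $R=J_1\times J_2$, set

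$$S_R(b)=|J_1|^{-1/2}\sum_{a\in J_1}e^{i\alpha a}V(a,b)\in\mathbb C^2,\qquad \|S_R\|^2=\operatorname*{avg}_{b\in J_2}|S_R(b)|^2 .$$

The frequency $\alpha$ corresponds to the edge of the image. For two rectangles with the same rows, let
$$\Gamma(V;R,R')=\operatorname*{avg}_b\overline{S_R(b)}\,S_{R'}(b)^T\in\mathbb C^{2\times2}.$$
Every definition and argument for rows has a version for columns, which we leave implicit. A field on a block $Q$ is *heavy* if $\|S_Q\|>\Lambda$ for rows or for columns. To *erase* it is to set it to zero.

**Links.** Two children $Q,Q'$ in the same row of a block are *linked* if $Q'$ lies between $B/4$ and $3B/4$ places to the right of $Q$. Suppose we have estimates of $X$ on both.

If their level is below 7, let $T=\operatorname{Im}\Gamma$ for these estimates. Otherwise, cut $Q\cup Q'$ into $A=B^7$ horizontal strips and compute $\operatorname{Im}\Gamma$ on each. Let $T$ be the entrywise mean after deleting the $8\Lambda$ largest and $8\Lambda$ smallest values. In both cases, let $\hat g_{QQ'}$ be an orthogonal matrix nearest to $T$, and set $\hat g_{Q'Q}=\hat g_{QQ'}^T$.

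**Aligning the children.** Index the children by $\mathbb Z_B^2$. A displacement $d\in(-B/2,B/2]$ in one coordinate is the sum, modulo $B$, of the steps $B/2+\lfloor d/2\rfloor$ and $B/2+\lceil d/2\rceil$. This gives a path of four links from any child $Q$ to any child $O$. Let $h^O_Q$ be the product of the $\hat g$ along this path. Among the $B^2$ candidates $h^O$, let $\hat h$ minimize the frustration [3]
$$\mathrm{fr}(h)=\operatorname*{avg}_{\text{links}}|\hat g_{QQ'}-h_Qh_{Q'}^T|^2 .$$

> **Algorithm 1: EdgeSyncPhase.** Input: $y,\epsilon$.
> 1. Replace $y_t$ by $|y_t+\sigma_0w'_t|$, with fresh standard complex Gaussians $w'_t$.
> 2. On each level-0 block $q$, compute $G_q$ by the procedure of Appendix A.2. Erase it if it is heavy.
> 3. For $k=0,\dots,K-1$ and each block $P$ of level $k+1$, compute $\hat h$ and set $G_P=\hat h_Q^TG_Q$ on each child $Q$. Erase $G_P$ if it is heavy.
> 4. Extend the top-level field $G$ by zero and output $\hat x=\arg\min_x\sum_t|F_x(t)-G(t)|^2$.

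Suppose $\sigma\le\sigma_0$. By rotation invariance of the noise, step 1 produces an instance of (1) with $\sigma_0\le\sigma\le2\sigma_0$, and we analyze that instance. The algorithm does not need to know $s$ or $\sigma$.

## 4 Main Results: Analysis

Throughout this section the profile is hard. The analysis has two parts. First, most small blocks are recovered up to an element of $O(2)$.

**Theorem 4.1.** *There is a deterministic procedure that reads $y$ within distance $L\Lambda^{1/3}$ of a level-0 block $q$, uses $L^C$ operations, and returns $G_q$ with $|G_q|=y$ on $q$. With probability at least $1-L^{-1/4}$, there is $g\in O(2)$ such that every value and every edge sum of $g^TG_q-X$ on $q$ has norm at most $L^{-1/4}$.*

Second, the errors made in merging blocks decay geometrically with the level. To state this, we attach to each block a matrix $g_Q\in O(2)$, unknown to the algorithm.

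At level 0, $g_q$ minimizes the largest of the errors in Theorem 4.1. For a parent $P$, let $g_P$ minimize $\operatorname{avg}_Q|\hat h_Q^Tg_Q-g|^2$ over $g\in O(2)$. For its children put $u_Q=g_P^T\hat h_Q^Tg_Q$, or $u_Q=0$ if $P$ is erased. Let $V^r=g_Q^TG_Q$ on each level-$r$ block $Q$, and let $V^{-1}=X$. Then
$$V^{r+1}=u_QV^r\ \text{ on }Q\qquad(r\ge0).$$
The error made in forming $P$ is $\xi_P=\operatorname{avg}_{Q\subset P}|u_Q-I|^2$.

We break ties by the same rule in every block, and equivariantly under $O(2)$. This is possible because $O(2)$ acts freely on almost every configuration of $X$ on a block. Replacing $X$ by $hX$ then replaces $V^r$ by $hV^r$. Hence **$V^r$ has mean zero, and any matrix statistic that transforms as $Z\mapsto hZh^T$ has a scalar matrix as its mean.**

**Theorem 4.2.** *Let $\delta_k=2^{-k}B^{-100}$. Every block $P$ of level $k+1$ satisfies*
$$\mathbb E\xi_P\le\delta_k^2,\qquad \mathbb E\xi_P^2\le\delta_k^2/B.$$

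**Intuition and key challenge**: Comparing only neighboring patches lets the phase drift, with variance of order $\log N$. A sharp edge makes the covariance of $X$ along a row decay only like $1/\text{distance}$. As a result, two blocks at distance $B$ times their side have edge sums with correlation of order $1/B$, at every scale. Larger blocks have more rows, so their relative phase can be measured more accurately.

The difficulty is that the same correlations couple the errors of distant blocks, and these errors are discontinuous functions of the data. The direct bound on the coupling loses a factor $\sigma^{-2}$, far more than Theorem 4.1 can pay for. The next lemma loses only $\Lambda$, a very small power of $1/\sigma$.

Call random variables $\varphi_1,\dots,\varphi_m$ *separated* if, for some $r$, each depends only on $X$ within distance $L\Lambda^{1/3}$ of a different row of level-$r$ blocks. Columns may replace rows. Functions of different single rows, or different single columns, of $X$ also count as separated.

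**Lemma 4.3.** *Separated variables with values in a Euclidean space satisfy the following.*

1. *$\operatorname{Var}\sum\varphi_i\le\Lambda\sum\operatorname{Var}\varphi_i$. For scalar variables and $1\le p\le2$,* $\|\sum(\varphi_i-\mathbb E\varphi_i)\|_p\le2\Lambda^{1/2}(\sum\|\varphi_i\|_p^p)^{1/p}$.
2. *If the probabilities of separated events sum to at most $\pi_0$, then at least $4\Lambda$ of them occur with probability at most $e\pi_0^4$.*
3. *If $\mathbb E\varphi_i=0$ and $|\varphi_i|\le1$, then $\|\sum\varphi_i\|_q\le C_q\Lambda\sqrt m$ for every $q<\infty$.*

These three results are proved in Appendix A. Together they give our main theorem.

**Theorem 4.4.** *Let $s$ be hard, $0<\epsilon<1$, $N\ge(C/\epsilon)^C$ and $\sigma\le(\epsilon/C)^C$. Algorithm 1 uses at most $(C/\epsilon)^Cn\log n$ arithmetic operations and elementary function evaluations, and*
$$\mathbb E\,\mathrm{dist}(\hat x,x^*)^2\le\epsilon^2n .$$
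*For fixed $\epsilon$, the probability that $\mathrm{dist}(\hat x,x^*)\le\epsilon\sqrt n$ tends to one as $N\to\infty$.*

*Proof.* Since $|V^r|\le|X|$ and $u_Q$ is bounded, Cauchy–Schwarz and Theorem 4.2 give $\mathbb E\operatorname{avg}|V^{r+1}-V^r|^2\le C\delta_r$ for $r\ge0$. The term $r=-1$ is bounded in (7) below. Summing the square roots gives $\mathbb E\operatorname{avg}|V^K-X|^2\le C\delta_0$ on the top block.

The top block misses at most a fraction $2/L$ of the detector. So for its matrix $g$,
$$\mathbb E\operatorname*{avg}_t|G-gF|^2\le C(\delta_0+1/L+\sigma^2)\le\epsilon^2/100 .$$
The map $x\mapsto F_x$ is $M/N$ times an isometry, and $gF$ is the transform of a unimodular multiple of $x^*$ or $\check x^*$. Hence $\mathrm{dist}(\hat x,x^*)^2\le n\operatorname{avg}|G-gF|^2$.

For the last claim, take $r=\lfloor K/2\rfloor$. Then $\mathbb E\operatorname{avg}|V^K-V^r|^2\le C\delta_r\to0$. By Lemma 4.3(1), $\operatorname{avg}|V^r-X|^2$ has variance at most $C\Lambda B^{r-K}\to0$. The contributions of the noise and of the uncovered pixels also concentrate.

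Each of the $O(\log n)$ levels costs $\Lambda^Cn$ operations, and step 4 is one FFT. ∎

**Corollary 4.5.** *The same conclusions hold for photon counts at any dose $\lambda\ge(C/\epsilon)^C$.*

*Proof.* Given a count $k_t$, draw $\lambda y_t^2$ from the Gamma distribution with shape $k_t+1$ and scale 1. By the Poisson mixture formula for the noncentral chi-square law, $y$ follows (1) with $\sigma^2=1/\lambda$. ∎

Thus $O(n)$ photons suffice. This order is optimal: as $\lambda\to0$ the counts have entropy $o(n)$, too little to describe an $n$-dimensional Gaussian vector to small relative error.

**Corollary 4.6.** *The expected error and running time bounds hold for $N^d$-pixel objects with hard profiles in every fixed dimension $d\ge2$. Here $n=N^d$, $F$ is normalized by $N^{-d/2}$, and constants depend on $d$.*

*Proof.* We use induction on $d$. Each coordinate slice of the data is an instance in dimension $d-1$ with a hard profile. Recover $F$ to accuracy $\epsilon'$ on every slice $t_d=\text{const}$, and on one random reference slice $t_1=\text{const}$. Align each slice to the reference by least squares over $O(2)$ on their intersection.

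The remaining misalignment $u$ satisfies $\mathbb E\operatorname{avg}|(u-I)F|^2\le C\epsilon'^2$ on the intersection, on average over slices. By Chebyshev's inequality, $\operatorname{avg}FF^T\succeq cI$ there, except with probability $O(1/N)$. So $\mathbb E|u-I|^2\le C(\epsilon'^2+1/N)$. By Cauchy–Schwarz, the assembled field has mean squared error at most $C(\epsilon'+N^{-1/2})$. Finish with step 4. ∎

## 5 Objects with Soft Edges

We return to two dimensions and show that the edge cannot be dispensed with.

**Theorem 5.1.** *Let $p\ge1$ be an integer and $s=r^p$, where $r:\mathbb R^2\to[0,1]$ is $1/\gamma$-Lipschitz and vanishes outside $[-\frac12,\frac12]^2$. Suppose we observe photon counts at dose $\lambda\ge1$, or the data (1) with $\sigma^2=1/\lambda$. Then every unit-norm estimator $\hat x$ satisfies*
$$\frac1n\,\mathbb E\Big(|\langle\hat x,x^*\rangle|^2+|\langle\hat x,\check x^*\rangle|^2\Big)\le C_p\Big(\frac{\lambda^{1/p}}{\log N}\Big)^{1/12}.$$

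The proof, in Appendix B, twists the Fourier phase slowly between two distant detector pixels. The twist reverses their relative phase and barely changes the law of the data. The table gives three examples.

| Profile on $[-\frac12,\frac12]^2$ | Dose needed for a fixed small error |
|---|---|
| $1$ | $\Theta(1)$, attained in $O(n\log n)$ operations |
| $(\cos\pi\xi_1\cos\pi\xi_2)^p$ | $\Omega(\log^pN)$ |
| $\prod_i\exp(-1/(1-4\xi_i^2))$ | more than any power of $\log N$ |

## Appendix A: Proofs for Section 4

We use freely that $\Lambda$ is large, and that $L$, $\rho$ and $1/\sigma$ are bounded by fixed powers of $\Lambda$.

### A.1 Proof of Lemma 4.3

**A linear inequality.** The variables depend on slabs $J_i\times\mathbb Z_M$, where the arcs $J_i$ have a common length $\ell$ and overlap at most $C\Lambda^{1/3}$ times. We first show that for $f_i$ supported in these slabs,
$$\mathbb E\Big|\sum_i\langle f_i,X\rangle\Big|^2\le\Lambda\sum_i\mathbb E|\langle f_i,X\rangle|^2.\tag{2}$$

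Let $E=\{j\in\mathbb Z:|j|<N/2\}$. Up to constants, the spectral density of $X$ is $1_{E\times E}+\sigma^2$. Take the Fourier transform in the second coordinate and fix $j_2$. If $j_2\notin E$, the remaining weight is constant and the overlap bound suffices. It remains to treat the weight $1_E+\sigma^2$ in one variable.

Fix a constant integer $k$ with $\sigma^{-2/k}\le\Lambda^{1/3}$. Put $\omega=c_k\sigma^{1/k}M/\ell$ and $h=\lfloor\omega\rfloor$, and let $E_h$ be the $h$-neighborhood of $E$. We claim that
$$\sum_{E_h}|\hat f_i|^2\le C\sum(1_E+\sigma^2)|\hat f_i|^2.\tag{3}$$
For this we may translate $f_i$ into $[0,\ell)$. By Parseval, the $k$-th difference of $\hat f_i$ with step $h$ has norm at most $(2\pi\ell h/M)^k|\hat f_i|\le\sigma|\hat f_i|$. Each value of $\hat f_i$ on $E_h\setminus E$ is such a difference plus a binomial combination of $k$ values in $E$. This gives (3).

Next take a smooth, even, $M$-periodic function with values in $[0,1]$. Let it equal 1 on the convex hull of $E$, vanish at distance at least $\omega$ from that interval, and have $m$-th derivative $O_m(\omega^{-m})$. Truncate its Fourier series at degree $D=\sigma^{-1/k}M/\omega$. Integrating by parts $2k+1$ times shows that the uniform error is $O(\sigma^2)$. Adding $C\sigma^2$ therefore gives a trigonometric polynomial $v$ of degree at most $D$ with
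$$1_E+\sigma^2\le v\le1_{E_h}+C\sigma^2\quad\text{on }\mathbb Z_M .$$

With weight $v$, the transforms $\hat f_i$ and $\hat f_{i'}$ are orthogonal if their arcs are more than $D$ apart. So each is orthogonal to all but $C\Lambda^{1/3}D/\ell\le C\Lambda^{2/3}$ of the others. Together with (3), this proves (2). The real and imaginary parts of $X$ are independent copies of one field, so (2) holds for all real linear functionals.

**Part 1.** Let $\Pi_i$ project onto the Gaussian space spanned by slab $i$. Inequality (2) says that $\sum\Pi_i\preceq\Lambda$. On the $k$-th Wiener chaos, the conditional expectation $\mathbb E_i$ given slab $i$ acts as $\Pi_i^{\otimes k}\preceq\Pi_i\otimes\mathrm{Id}$. Hence $\sum\mathbb E_i\preceq\Lambda$ on centered variables. For centered $\varphi_i$ with sum $\varphi$,
$$\|\varphi\|_2^2=\sum\langle\varphi_i,\mathbb E_i\varphi\rangle\le\Big(\sum\|\varphi_i\|_2^2\Big)^{1/2}\Lambda^{1/2}\|\varphi\|_2 .$$
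The $L^p$ bound follows by Riesz–Thorin interpolation between $p=1$ and $p=2$, applied to the map $(\varphi_i)\mapsto\sum(\mathbb E_i\varphi_i-\mathbb E\varphi_i)$.

**Part 2.** We use the Gaussian Hölder inequality of [9, Theorem 1]. If the covariance of jointly Gaussian vectors is at most $\Lambda$ times its block diagonal, then nonnegative functions $\psi_i$ of the individual vectors satisfy
$$\mathbb E\prod\psi_i\le\prod(\mathbb E\psi_i^\Lambda)^{1/\Lambda}.\tag{4}$$
The hypothesis is (2). We may assume $\pi_0<1$. Take $\psi_i=\pi_0^{-1/\Lambda}$ on the $i$-th event and $\psi_i=1$ elsewhere. The right side of (4) is at most $e$, and Markov's inequality finishes the proof.

**Part 3.** Let $g$ be an independent standard Gaussian vector. We have $\mathbb Ee^{a\Lambda\langle g,\varphi_i\rangle}\ge1$ by Jensen's inequality. So (4), followed by Hölder's inequality in $g$, gives
$$\mathbb Ee^{a^2|\varphi|^2/2}=\mathbb E_g\mathbb Ee^{a\langle g,\varphi\rangle}\le\max_i\mathbb E_g\big(\mathbb Ee^{a\Lambda\langle g,\varphi_i\rangle}\big)^m=\max_i\mathbb Ee^{a^2\Lambda^2|Y_i|^2/2}.$$
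Here $Y_i$ is a sum of $m$ independent copies of $\varphi_i$. Since $\mathbb E|Y_i|\le\sqrt m$, the bounded differences inequality bounds the right side by $C$ when $a^2\Lambda^2m=c$. ∎

### A.2 Proof of the initialization step (Theorem 4.1)

By stationarity, take $q=[0,L)^2$. Let $D_r$ be the ball of radius $r$ in $\mathbb C^2$, and put $H=\rho/100$. In this subsection, "whp" means with probability $1-O(1/\rho)$. Define
$$F^*(z)=\overline{F(\bar z)},\qquad\Phi=FF^*,\qquad W(z)^2=N^{-2}\sum_je^{-2\xi_j\cdot v},$$
where $\xi_j=2\pi j/M$ and $v=\operatorname{Im}z$. Thus $\Phi$ is the analytic continuation of the intensity, and $W$ is the standard deviation of $F$ when $s\equiv1$. For a hard profile, all covariance matrices lie between $\gamma^2$ and 1 times those for $s\equiv1$.

The function $\log W$ is Lipschitz, and $W^2\ge1+c|v|^2$. Since $\rho\ll N$, on $D_{2\rho}$ we have
$$c\rho^{-1}e^{\alpha|v|_1}\le W\le e^{\alpha|v|_1}.\tag{5}$$

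**Step 1: continuing the data.** Let
$$\phi(\zeta)=\frac{\sin((2\alpha+1/\rho)\zeta)}{\pi\zeta}\,e^{-\zeta^2/(\rho\log\rho)^2},\qquad\tilde\Phi(z)=\sum_{|t|_\infty\le\rho\log^3\rho}y_t^2\,\phi(z_1-t_1)\phi(z_2-t_2).$$
This uses only the permitted window.

The Fourier transform of $\phi$ is $\hat\phi(\xi)=\mathbb P(|\xi-Z|\le2\alpha+1/\rho)$, where $Z$ is a centered normal variable of variance $2/(\rho\log\rho)^2$. Poisson summation gives
$$\sum_{t\in\mathbb Z}e^{i\xi t}\phi(\zeta-t)=\sum_{k\in\mathbb Z}\hat\phi(\xi+2\pi k)e^{i(\xi+2\pi k)\zeta}.$$
For $|\xi|\le2\alpha$ and $|\zeta|\le2\rho$, this equals $e^{i\xi\zeta}+O(e^{-c\log^2\rho}e^{2\alpha|\operatorname{Im}\zeta|})$. The terms $k\ne0$ are negligible because $4\alpha\le2\pi-c$. Truncating to the window adds an error of the same order.

The Fourier coefficients of $\Phi$ are orthogonal random variables whose second moments sum to at most 2. Also $\|y_t^2-\Phi(t)\|_2\le C\sigma$. Using (5), we get $\|\tilde\Phi(z)-\Phi(z)\|_2\le\sigma\rho^5W^2$. The mean value inequality, Cauchy's estimates and Markov's inequality then give, whp,
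$$|\tilde\Phi-\Phi|+|\nabla\tilde\Phi-\nabla\Phi|\le\sigma\rho^8W^2\quad\text{on }D_\rho.\tag{6}$$

**Step 2: general position.**

**Lemma A.1.** *There is a constant $C_2$ such that whp, on $D_\rho$:*

*(a) $F$ and its derivatives of order at most two are bounded by $\rho W$;*

*(b) $|F|+|\nabla F|\ge\rho^{-C_2}W$.*

*Put $r_0=\rho^{-C_2-2}$. Let $\mathcal L$ consist of the complex lines $\{z_1=\zeta\}$ and $\{z_2=\zeta\}$, with $\zeta$ in an $r_0/100$-net of the disc of radius $\rho$ that includes its integers. There is a constant $C_3$ such that whp, on each of these lines within $D_\rho$:*

*(c) $|F|+|F'|\ge\rho^{-C_3}W$, where $F'$ is the derivative along the line. At each zero of $F$ on the line, $|F^*|\ge\rho^{-C_3}W$, and the free coordinate is at distance at least $\rho^{-C_3}$ from $\mathbb R$.*

*Proof.* Part (a) follows from Gaussian moment bounds, the mean value inequality and Cauchy's estimates. It allows us to test the other claims on nets.

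For $s\equiv1$, the covariance of $(F,\nabla F)/W$ is the second moment matrix of $(1,i\xi)$ under the product law proportional to $e^{-2\xi\cdot v}$. Each marginal has atoms of mass at most $C\rho/N$, spaced $2\pi/M$ apart, and so has variance at least $c\rho^{-2}$. The covariance is therefore at least $\rho^{-C}I$.

A point with $|F|+|\nabla F|\le\delta W$ forces an event of probability at most $\rho^C\delta^6$ at one of $(C\rho/\delta)^4$ net points. This gives (b). On a line, the corresponding numbers are $\rho^C\delta^4$ and $(C\rho/\delta)^2$.

A zero whose free coordinate is within $\delta$ of $\mathbb R$ forces an event of probability at most $\rho^C\delta^2$ at one of $C\rho/\delta$ points. Away from this strip, $(F(z),F(\bar z))/W$ has covariance at least $c\delta^2I$, because its correlation for $s\equiv1$ is $W^{-2}$. A net of mesh $\delta^3$ shows that both entries are below $\delta^3$ somewhere with probability at most $\rho^C\delta^2$. Take $\delta$ to be a large negative power of $\rho$ and sum over $\mathcal L$. ∎

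**Step 3: the zeros are connected.** The next lemma localizes the Morse-theoretic proof of the Lefschetz hyperplane theorem [5].

**Lemma A.2.** *Almost surely on the event (a)–(b), any two zeros of $F$ in $D_{2H}$ are joined by a path of zeros in $D_{\rho/2+1}$.*

*Proof.* Let $f(z)=F(z)e^{\alpha(z_1^2+z_2^2)/(2\rho)}$ and $T=e^{\alpha\rho/10}$. By (a) and (5), $|f|<T$ on $D_{3H}$. On $D_\rho$ we have
$$|v|_1+\frac{\operatorname{Re}(z_1^2+z_2^2)}{2\rho}\ge\frac{|z|^2}{2\rho}.$$
So (b) and (5) give $|f|+|\nabla f|\ge2T$ on the shell $\rho/2\le|z|\le\rho$.

Almost surely all critical points of $f$ are nondegenerate. Indeed, the 2-jet of $f$ at any point is a surjective linear function of $x^*$. The pairs $(x^*,z)$ with a degenerate critical point therefore have complex codimension 3, and their projection to $x^*$ has measure zero.

From $z_0\in D_{3H}$, follow the flow
$$\dot z=-f(z_0)\,\overline{\nabla f(z)}/|\nabla f(z)|^2 .$$
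Along it, $f(z(\tau))=(1-\tau)f(z_0)$. The speed in the shell is at most 1, so up to time 1 the solution stays in $D_{\rho/2+1}$. It reaches a zero at time 1 unless it converges to a critical point, which by (b) is not a zero.

The trajectories are descending gradient lines of $\operatorname{Re}\log f$, whose Hessian at a critical point has signature $(2,2)$. The exceptional starting points thus lie on finitely many stable manifolds of real dimension 2. A generic path in $D_{3H}$ between the two given zeros avoids these manifolds, since $1+2<4$. The time-one map is continuous on this path, fixes its endpoints, and sends it into the zero set. ∎

Call a zero of $F$ *$\delta$-clear* if $|F^*|\ge\delta W$ there.

**Lemma A.3.** *There is a constant $C_4$ such that, on the events above, any two $\rho^{-C_3}$-clear zeros in $D_{2H}$ are joined by a path of $\rho^{-C_4}$-clear zeros in $D_{0.6\rho}$.*

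*Proof.* Let $z$ lie on the path from Lemma A.2, and say $|\partial_1F(z)|\ge|\partial_2F(z)|$. By (a), (b) and Rouché's theorem, the zero set near $z$ is a holomorphic graph of slope at most 2 over the disc $|\zeta-z_2|\le10r_0$. Let $\psi(\zeta)$ be the value of $F^*/W(z)$ on this graph. Then $|\psi|\le C\rho$. By (c), $|\psi|\ge c\rho^{-C_3}$ at a net point $\zeta_0$ within $r_0/100$ of $z_2$.

We use the minimum modulus theorem [20, Chapter I, Theorem 11]. It implies that if $\psi$ is holomorphic with $|\psi|\le U$ on $|\zeta-\zeta_0|\le2er_0$, then $|\psi|\ge|\psi(\zeta_0)|(|\psi(\zeta_0)|/U)^C$ on some circle about $\zeta_0$ of radius between $r_0/2$ and $r_0$. In our case $|\psi|\ge\rho^{-C}$ on this circle.

By the maximum principle, every component of a set $\{|\psi|>\delta\}$ inside the circle reaches the circle. So any two $\rho^{-C_3}$-clear zeros within $r_0/4$ of $z$ are joined as required. There is always such a zero within $r_0/30$ of $z$, namely the one over $\zeta_0$. Chain these connections along the path. ∎

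**Step 4: sorting the zeros.** On the paths of Lemma A.3, $\Phi=0$ and $|\nabla\Phi|\ge\kappa W^2$, where $\kappa=\rho^{-C_2-C_4}$. Lay a grid of mesh $h=\kappa^2\rho^{-8}$ on $D_{0.7\rho}$. Mark the grid points at which
$$|\tilde\Phi|\le\rho^3hW^2\quad\text{and}\quad|\nabla\tilde\Phi|\ge\kappa W^2/2,$$
and join marked points at distance at most $4h$. Take $C_1$ large enough that $\sigma\rho^8\le h$. By (6) and (a), all grid points within $2h$ of those paths, or of their conjugates, are marked.

At a marked point, the gradient condition forces the larger of $|F|$ and $|F^*|$ to be at least $c\kappa W/\rho$. The smaller is then at most $C\kappa\rho^{-4}W$. So which of the two is smaller does not change within a component.

Now consider the complex lines through the rows and columns of $q$. By (a) and (c), the zeros of $\Phi$ on them are simple and $\rho^{-C}$-separated. Moreover, $|\Phi|/W^2$ is below a large negative power of $\rho$ only near a zero. For $C_1$ large, a finer grid search on $\tilde\Phi$ therefore locates all zeros with free coordinate in $|\zeta|\le1.5H$, to any prescribed inverse polynomial accuracy.

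Assign to each zero the component of the nearest grid point. By Lemma A.3, the zeros of $F$ receive one component and the zeros of $F^*$ another. The procedure picks one of the two. We assume that it picks $F$; the other choice conjugates the output, up to the rounding errors below.

**Step 5: from zeros to phases.** Write $(a,b)$ for points of $q$, and $\theta=\arg F$. For row $b$, define
$$\Theta_b(a)=\sum_\zeta\arg\frac{1-a/\zeta}{1-\bar\zeta a/H^2},$$
summing over the zeros of $F(\cdot,b)$ in $|\zeta|<H$. Each term vanishes when $|\zeta|=H$ and, by (c), is $\rho^C$-Lipschitz in $\zeta$ near the zero. So Step 4 determines $\Theta_b(a)$ modulo $2\pi$ to within $\rho^{-2}$. This requirement fixes $C_1$.

The Poisson–Jensen formula gives $\theta(a,b)-\theta(0,b)=\Theta_b(a)+\beta_b(a)$, where
$$\beta_b(a)=\sum_{m\ge1}\Big(\frac aH\Big)^m\beta_{b,m},\qquad\beta_{b,m}=-\frac1\pi\int_{-\pi}^\pi\sin(m\varphi)\log|F(He^{i\varphi},b)|\,d\varphi .$$
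Since $s$ is even, the mean of the logarithm is even in $\varphi$ and may be subtracted. What remains has the law of $\log|g|-\mathbb E\log|g|$, which has all moments. Hence whp $|\beta_{b,m}|\le\Lambda^{1/8}$ for all $b$ and $m$. As $L/H=100\Lambda^{-1/4}$, this gives $|\beta_b(a)|\le1/2$.

For fixed $\zeta$, Parseval's identity bounds the norm of the correlation matrix of $(F(\zeta,b))_b$ by $C$. The argument for Lemma 4.3(1) then gives
$$\Big\|\sum_bc_b\beta_{b,m}\Big\|_2\le C|c|$$
for every deterministic vector $c$. Define $\Theta'_a(b)$ and $\beta'_a(b)$ in the same way for columns.

There are two ways to travel from $(0,0)$ to $(a,b)$ along a row and a column. They give, modulo $2\pi$, $\theta-\theta(0,0)=Y+e=Y'+e'$, where
$$Y=\Theta'_0(b)+\Theta_b(a),\qquad e=\beta'_0(b)+\beta_b(a),$$
$$Y'=\Theta_0(a)+\Theta'_a(b),\qquad e'=\beta_0(a)+\beta'_a(b).$$
The principal value $\Delta$ of $Y'-Y$ therefore equals $e-e'$.

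Fix a constant $m_0$ with $\Lambda(L/H)^{m_0}\le L^{-2}$. Let $\Pi$ be the orthogonal projection, in the variable $b$, onto polynomials of degree below $m_0$. It has bounded norm on $\ell^\infty$. Let $\mathsf A$ denote averaging over $a$. The procedure outputs
$$G_q=ye^{i\hat\theta},\qquad\hat\theta=Y+(1-\Pi)\Delta+\mathsf A\Pi\Delta .$$
If any step cannot be carried out, it outputs $y$. All searches have size polynomial in $\rho$.

Substituting $\Delta=e-e'$ gives
$$\theta-\theta(0,0)-\hat\theta=(1-\mathsf A)\Pi\beta+(1-\Pi)\beta'+\mathsf A\Pi\beta'+\mathsf A\beta_0 .$$
The last term is a constant. After truncating the series at $m_0$, the other terms equal $\psi+O(L^{-2})$, where
$$\psi(a,b)=\sum_{m<m_0}\Big[(1-\mathsf A)(a/H)^m\cdot(\Pi\beta_{\cdot,m})(b)+(b/H)^m\,\mathsf A\beta'_{\cdot,m}\Big].$$
This is a polynomial of bounded degree in $(a/L,b/L)$. Its coefficients are weighted averages over the $L$ rows or columns, so they have $L^2$ norm at most $CL^{-1/2}$. With probability $1-CL^{-1/3}$, they are all at most $L^{-1/3}$. Then $\psi$, and its total variation along each row and column, are $O(L^{-1/3})$.

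Whp, $|F|$ and $|w_t|$ are at most $\log L$ on $q$. Also whp, all partial row sums of $e^{\pm i\alpha a}F(a,b)$ are at most $\sqrt L\log L$, and likewise for columns. After a constant rotation,
$$G_q-X=F\cdot(e^{-i\psi}-1)+O(1/L).$$
Summation by parts bounds every edge sum by $CL^{-1/3}\log L\le L^{-1/4}$. The values satisfy the same bound. ∎

### A.3 Proof of the per-level reduction in error (Theorem 4.2)

On the event of Theorem 4.1, $G_q$ is heavy only if the edge sums of $X$ have norm above $\Lambda-1$. This has probability at most $1/L$. Treating the exceptional events by Cauchy–Schwarz, we get
$$\mathbb E\operatorname*{avg}_q|V^0-X|^2+\mathbb E\|S_q(V^0-X)\|^2\le C\Lambda^2L^{-1/8}\le d_{-1}^2,\qquad d_{-1}:=L^{-1/20}.\tag{7}$$
For $r\ge0$, let $d_r^2=\mathbb E\xi_P$ with $P$ of level $r+1$. In this subsection $p=19/10$, and
$$\mu_r=B\sum_{l=-1}^{r-1}d_l,\qquad\nu_r=B\sum_{l=-1}^{r-1}B^{-(r-1-l)/3}d_l\le\mu_r .$$
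The error of a link is $\eta=|\hat g_{QQ'}-g_Qg_{Q'}^T|$, so that $\mathrm{fr}(g)=\operatorname{avg}\eta^2$.

**Lemma A.4.** *If $P$ is not erased, then $\xi_P\le C\,\mathrm{fr}(g)$. In all cases, $|\operatorname{avg}_{Q\subset P}u_Q-I|\le\xi_P$.*

*Proof.* For uniformly random $O$ and $Q$, each link on the path between them has a law bounded by $C$ times the uniform law. So every assignment $h$ of orthogonal matrices satisfies
$$\operatorname*{avg}_{O,Q}|h^O_Q-h_Qh_O^T|^2\le C\,\mathrm{fr}(h).$$
Taking $h=g$ shows that some candidate, and hence $\hat h$, has frustration at most $C\,\mathrm{fr}(g)$. Applying the inequality to both $g$ and $\hat h$ gives an $O$ with $\operatorname{avg}_Q|\hat h_Q^Tg_Q-\hat h_O^Tg_O|^2\le C\,\mathrm{fr}(g)$. This proves the first claim.

The matrix $g_P$ is a polar factor of $\operatorname{avg}\hat h_Q^Tg_Q$, so $\operatorname{avg}u_Q$ is symmetric. Hence $I-\operatorname{avg}u_Q=\frac12\operatorname{avg}(I-u_Q)^T(I-u_Q)$. For an erased block the second claim is immediate. ∎

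**Lemma A.5.** *For linked level-$k$ blocks $Q,Q'$, there is $\tau\in[c/B,C/B]$ with the following property. If $q\subset Q$ and $q'\subset Q'$ are squares of side $\ell$ with the same rows, then*
$$\mathbb E\operatorname{Im}\Gamma(X;q,q')=\Big(\frac{\tau\ell}{L_k}\big(1+O(1/B)\big)+O(\ell^{-1/2})\Big)I .$$

*Proof.* Along a row, $F$ has covariance $\mathsf K(d)=N^{-1}\sum_jm(j)e^{2\pi ijd/M}$, where $m(j)=\operatorname{avg}_{j_2}s(j/N,j_2/N)^2$ is even. Thus
$$\mathbb E\Gamma=\frac1{2\ell}\sum_{a,a'}e^{i\alpha(a'-a)}\mathsf K(a'-a)\,I.$$
Let $m_e\in[\gamma^2,1]$ be the value of $m$ at its endpoints, and put $\vartheta_j=\alpha+2\pi j/M\in(0,\pi)$. Since $|m(j)-m_e|\le C\vartheta_j$, replacing $m$ by $m_e$ changes $\mathbb E\Gamma$ by at most
$$\frac C{\ell N}\sum_j\vartheta_j\min(\ell,1/\vartheta_j)^2\le C\ell^{-1/2}.$$
After this replacement, $\mathsf K(d)=m_e\sin(\alpha d)/(N\sin(\pi d/M))$.

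Let $D\in[BL_k/4,3BL_k/4]$ be the offset of $Q'$ from $Q$, and note that $D\le3M/4$. On the range of summation, $\sin(\pi d/M)=(1+O(1/B))\sin(\pi D/M)$. Also $\sum_{a,a'}\sin^2(\alpha(a'-a))=\ell^2/2+O(1)$. The claim follows with $\tau=m_eL_k/(4N\sin(\pi D/M))$. ∎

**Lemma A.6.** *Let $R,R'$ be rectangles made of level-$r$ blocks from a single row of blocks. Then $\Gamma(\cdot)=\Gamma(\cdot;R,R')$ satisfies*
$$|\mathbb E\Gamma(V^r)-\mathbb E\Gamma(X)|\le\mu_r,\qquad\|\Gamma(V^r)-\mathbb E\Gamma(V^r)\|_p\le\nu_r .$$

*Proof.* Fix $-1\le l<r$, and cut the rectangles into $m=B^{r-1-l}$ strips of height $L_{l+1}$. For a block $P$ of level $l+1\ge1$, Cauchy–Schwarz and the erasure rule give $\|S_P(V^{l+1}-V^l)\|^2\le B\Lambda^2\xi_P$. For level 0 we use (7).

Along a strip, these block sums are centered and separated. By Lemma 4.3(1), the edge sums of $V^{l+1}-V^l$ on the strip have $L^2$ norm at most $\Lambda^{3/2}B^{1/2}d_l$.

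The edge sums of $V^l$ and $V^{l+1}$ have $L^{38}$ norm at most $C\Lambda^2$. This follows from Lemma 4.3(3), applied to each row of blocks, and for $X$ from Gaussianity. By Hölder's inequality, on each strip,
$$\|\Gamma(V^{l+1})-\Gamma(V^l)\|_p\le C\Lambda^{7/2}B^{1/2}d_l .$$
Summing over $l$ gives the bound on the mean.

The strips are separated as well. By Lemma 4.3(1), centering and averaging over them multiplies the last bound by $C\Lambda^{1/2}m^{1/p-1}\le C\Lambda^{1/2}m^{-1/3}$. In the same way, using single rows, $\|\Gamma(X)-\mathbb E\Gamma(X)\|_p\le C\Lambda^{1/2}L_r^{-1/3}\le B^{-r/3}d_{-1}$. Sum these bounds and use $B=4\Lambda^{10}$. ∎

**Lemma A.7.** *If $\mu_k\le B^{-20}$, a block of level $k+1$ is erased with probability at most $\nu_k^6$.*

*Proof.* Call a pair of children in one row, possibly equal, *atypical* if its $\Gamma(V^k)$ is more than $1/B$ from its mean. This has probability at most $(B\nu_k)^p$. By Lemma 4.3(2), the following both hold, except with probability $C(B^5\nu_k^p)^4\le\nu_k^6/2$:

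- fewer than $4\Lambda$ rows contain an atypical pair;
- fewer than $4\Lambda$ columns contain a child $Q$ for which $(Q,Q)$ is atypical.

Before erasure, the edge sums of a row of children have squared norm $B^{-1}\sum\operatorname{tr}(u_Q\Gamma_{QQ'}u_{Q'}^T)$, with orthogonal $u_Q$. If each $\Gamma_{QQ'}$ is replaced by $\mathbb E\Gamma(X;Q,Q')$, this is at most $C$ for every choice of the $u_Q$, because $X$ has bounded covariance. So it is at most $C$ on rows with no atypical pair.

On any other row it is at most $\sum_Q\|S_Q\|^2\le CB+4\Lambda^3\le CB$. The average over the $B$ rows is therefore at most $C\Lambda\le\Lambda^2$. The same holds for columns. ∎

**Lemma A.8.** *Let $k\ge7$, and suppose Theorem 4.2 holds at all smaller indices. Then each link between level-$k$ blocks satisfies $\mathbb E\eta^2\le C\delta_k^2/B$.*

*Proof.* Put $r=k-7$ and $\delta=\delta_k$. The hypothesis gives $\mu_r\le CB^{-99}$ and $\nu_r\le\nu:=CB\delta$.

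*The last seven levels.* Each of $Q,Q'$ consists of $A\times A$ level-$r$ blocks $q$. On $q$ we have $V^k=U_qV^r$, where $U_q$ is a product of seven matrices $u$. Let $e^2$ be the sum, over these seven levels, of the average of $|u-I|^2$ on $Q\cup Q'$. By the hypothesis and Jensen's inequality,
$$\mathbb Ee^2\le C\delta^2,\qquad\mathbb Ee^4\le C\delta^2/B .$$
Clearly $\operatorname{avg}|U_q-I|^2\le Ce^2$. Expanding the product and using Lemma A.4 gives
$$\Big|\operatorname*{avg}_{q\subset Q}U_q-I\Big|\le Ce^2,\tag{8}$$
and likewise for $Q'$. Thus the recent errors cancel to first order, which is the source of the contraction.

*One strip.* For $q\subset Q$ and $q'\subset Q'$ in strip $i$, Lemmas A.5 and A.6 give
$$\operatorname{Im}\Gamma(V^r;q,q')=\frac\tau A(1+\chi_{qq'})I+Z_{qq'},$$
where $\chi_{qq'}=O(1/B)$ is deterministic, $\mathbb EZ_{qq'}=0$ and $\|Z_{qq'}\|_p\le\nu$. The algorithm computes $g_QT_ig_{Q'}^T$ on this strip, where
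$$T_i=\tau_0I+\tau\operatorname*{avg}_{q,q'}(1+\chi_{qq'})(U_qU_{q'}^T-I)+n_i+\mathcal R_i,$$
$$n_i=\frac1A\sum_{q,q'}Z_{qq'},\qquad\mathcal R_i=\frac1A\sum_{q,q'}(U_qZ_{qq'}U_{q'}^T-Z_{qq'}).$$
By stationarity, $\tau_0=\tau(1+O(1/B))$ does not depend on $i$. The term $n_i$ is the centered $\operatorname{Im}\Gamma(V^r)$ of the whole strip. So the $n_i$ are separated, and $\|n_i\|_p\le\nu$ by Lemma A.6.

Call the strip *good* if all $|Z_{qq'}|\le A^{-2}$. Let $e_i^2$ be the average of $|U_q-I|^2$ over the strip. On a good strip, $|\mathcal R_i|\le Ce_i/A\le C\tau e_i/B$. By Lemma 4.3(2), the event $\mathcal E$ that at least $4\Lambda$ strips are not good has probability at most $C(A^3(A^2\nu)^p)^4\le\delta^3$.

*Removing rare terms.* Let $\tilde n_i=n_i1\{|n_i|\le A^2\nu\}$. Then $\mathbb E|\tilde n_i|^2\le A^{1/5}\nu^2$. By equivariance, $\mathbb E\tilde n_i$ is a scalar matrix, and its norm is at most $\nu$.

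Obtain $T_i^\circ$ from $T_i$ by replacing $n_i$ with $\tilde n_i$, and by dropping $\mathcal R_i$ if the strip is not good. By (8),
$$\operatorname*{avg}_iT_i^\circ=\tau'I+O(\tau e^2+\tau e/B)+\operatorname*{avg}_i(\tilde n_i-\mathbb E\tilde n_i)\tag{9}$$
for a deterministic $\tau'\ge\tau/2$. By Lemma 4.3(1), the last term has second moment at most $\Lambda A^{-4/5}\nu^2$.

Let $\omega$ be the $(4\Lambda)$-th largest of the numbers $|n_i-\tilde n_i|$. Lemma 4.3(2) gives
$$\mathbb P(\omega>t)\le C\Big(A\big(\nu/\max(t,A^2\nu)\big)^p\Big)^4,$$
and integrating yields $\mathbb E\omega^2\le CA^{-7}\nu^2$. Outside $\mathcal E$, we have $|T_i-T_i^\circ|\le\omega$ for all but $8\Lambda$ indices.

*The trimmed mean.* Suppose two lists of $A$ real numbers $z,z^\circ$ differ by at most $\omega$ outside $m=8\Lambda$ places. Their order statistics satisfy $z^\circ_{(i-m)}-\omega\le z_{(i)}\le z^\circ_{(i+m)}+\omega$. By Cauchy–Schwarz, for any constant $z_0$, the trimmed mean of $z$ is then within
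$$\omega+C(m/A)^{1/2}\big(\operatorname{avg}|z_i^\circ-z_0|^2\big)^{1/2}$$
of $\operatorname{avg}z^\circ$. Apply this to each entry, centering at $\tau_0g_Qg_{Q'}^T$. Outside $\mathcal E$ we get
$$\big|g_Q^TTg_{Q'}-\operatorname{avg}T_i^\circ\big|^2\le C\omega^2+\frac{C\Lambda}A\big(\tau^2e^2+\operatorname{avg}|\tilde n_i|^2\big).\tag{10}$$

Finally, $\eta$ is bounded and $\eta\le2|T/\tau'-g_Qg_{Q'}^T|$. Combining (9) and (10), and recalling that $A=B^7$,
$$\mathbb E\eta^2\le C\big(\delta^3+\mathbb Ee^4+B^{-2}\mathbb Ee^2+B^2\Lambda A^{-4/5}\nu^2\big)\le C\delta^2/B.\qquad∎$$

*Proof of Theorem 4.2.* First let $k<7$ and suppose $\mu_k\le B^{-20}$. Lemmas A.5 and A.6, with $r=k$, give $\mathbb E\eta^2\le C\mathbb E\eta\le CB\mu_k$. Lemmas A.4 and A.7 then give $d_k^2\le CB\mu_k$, so that $\mu_{k+1}\le B^2\mu_k^{1/2}$. Starting from $\mu_0\le B^{-49999}$, induction yields $\mu_k\le B^{-300}$ for all $k\le7$. Since $\xi_P$ is bounded, both claims hold for $k<7$.

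For $k\ge7$ we use induction again. The hypothesis gives $\mu_k\le CB^{-99}$ and $\nu_k\le CB\delta_k$. By Lemma A.7, $P$ is erased with probability at most $\delta_k^3$. By Lemma A.8, $\mathbb E\,\mathrm{fr}(g)\le C\delta_k^2/B$. Lemma A.4 now gives $\mathbb E\xi_P\le\delta_k^2$.

The horizontal links contribute to $\mathrm{fr}(g)$ an average of $B$ bounded, nonnegative, separated variables, one for each row of children. The same is true of the vertical links. Hence $\operatorname{Var}\mathrm{fr}(g)\le C(\Lambda/B)\,\mathbb E\,\mathrm{fr}(g)$, and
$$\mathbb E\xi_P^2\le C\big(\delta_k^4+\Lambda\delta_k^2/B^2+\delta_k^3\big)\le\delta_k^2/B.\qquad∎$$

## Appendix B: Proofs for Section 5

*Proof of Theorem 5.1.* Constants may now depend on $p$. By the proof of Corollary 4.5, the data (1) can be simulated from photon counts, so it suffices to treat the counts, which we denote by $Y$. Put $\kappa=\lambda^{1/p}/\log N$. We may assume that $\kappa\le1$ and that $N$ is large.

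**The twist.** Fix $t,t'$ at distance at least $M^{3/4}$ on the torus. Let $\chi$ be smooth, equal to 1 on $(-\infty,\frac12]$ and to 0 on $[\frac34,\infty)$. Set
$$u(v)=\exp\big(i\pi\chi(\log|v-t|/\log M)\big).$$
Then $u(t)=-1$ and $u(t')=1$. The $m$-th derivatives of $u$ are $O(|v-t|^{-m}/\log M)$, and they vanish for $|v-t|<\sqrt M$. So the first differences of $u$ have squared sum at most $C/\log M$. For $p\ge2$, its $p$-th differences have squared sum at most $C/M$.

Write $u(v)=\sum_k\hat u_ke^{2\pi ik\cdot v/M}$. Let $U$ be convolution by $\hat u$ on $\mathbb Z_M^2$. It is unitary, and $F_{Ux}=uF_x$. Put $\tau=\lambda^{-1/(2p)}$ and $\Delta_{jk}=|j-k|/(M\tau)$, using distance on the torus. By Parseval's identity and $\lambda\le\log^pN$,
$$\sum_{j,k}|\hat u_{j-k}|^2(\Delta_{jk}^2+\Delta_{jk}^{2p})\le C\Big(\frac{\tau^{-2}}{\log M}+\frac\lambda M\Big)\le C\kappa.\tag{11}$$

**A second image.** For $j\in\mathbb Z_M^2$, taken in $(-M/2,M/2]^2$, let
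$$r_j=r(j/N),\qquad b_j=\max(r_j,\tau)^p,\qquad a_j=\min(r_j/\tau,1)^p .$$
Let $h_j=b_jg_j$, with independent standard complex Gaussians $g_j$. Then $x^*=ah$, with the product taken entrywise. Define $x'=a\,(Uh)$, which is supported in the same square.

We have $|r_j-r_k|\le C\tau\Delta_{jk}$, so $b_k/b_j$ and its inverse are at most $(1+C\Delta_{jk})^p$. The matrix $(|\hat u_{j-k}|^2)$ is doubly stochastic. The formula for Gaussian relative entropy and (11) therefore give
$$\mathrm{KL}(Uh\,\|\,h)=\sum_{j,k}|\hat u_{j-k}|^2\Big(\frac{b_k^2}{b_j^2}-1-\log\frac{b_k^2}{b_j^2}\Big)\le C\kappa.\tag{12}$$

If $a_j\ne a_k$, then $\min(r_j,r_k)<\tau$, and so $b_k\le\tau^p(1+C\Delta_{jk})^p$. Also $|a_j-a_k|\le C\min(\Delta_{jk},1)$. Using (11) again,
$$\lambda\,\mathbb E\sum_v|F_{x'}(v)-u(v)F(v)|^2=\frac{\lambda M^2}{N^2}\sum_{j,k}|\hat u_{j-k}|^2(a_j-a_k)^2b_k^2\le C\kappa.\tag{13}$$

**The relative phase cannot be estimated.** Poisson counts with amplitude vectors $f$ and $f'$ have Hellinger affinity $e^{-\lambda|f-f'|^2/2}$. Their total variation distance is thus at most $\sqrt\lambda\,|f-f'|$.

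Let $Y'$ be counts generated from $x'$. By (12) and Pinsker's inequality, the laws of $(h,Y)$ and $(Uh,Y')$ are within $C\sqrt\kappa$ in total variation. By (13), so are the laws of $(Uh,Y')$ and $(Uh,Y)$.

Let $Z(h)=\operatorname{Re}\big(F_{ah}(t)\overline{F_{ah}(t')}\big)$. By (13) and Gaussianity, $Z(h)$ and $Z(Uh)$ have bounded moments, and $\mathbb E|Z(Uh)+Z(h)|\le C\sqrt\kappa$. So for any function $\varphi$ with $|\varphi|\le1$,
$$\mathbb EZ(h)\varphi(Y)\le\mathbb EZ(Uh)\varphi(Y)+C\kappa^{1/4}\le-\mathbb EZ(h)\varphi(Y)+C\kappa^{1/4}.$$
Hence $m_{tt'}=\mathbb E[Z(h)\mid Y]$ satisfies $\mathbb E|m_{tt'}|\le C\kappa^{1/4}$. Interpolating with its fourth moment gives $\mathbb Em_{tt'}^2\le C\kappa^{1/6}$. The pairs at distance below $M^{3/4}$ form a fraction $O(M^{-1/2})$ of all pairs, so
$$\sum_{t,t'}\mathbb Em_{tt'}^2\le CM^4\kappa^{1/6}.$$

**Conclusion.** Let $\hat Z_{tt'}=\operatorname{Re}\big(F_{\hat x}(t)\overline{F_{\hat x}(t')}\big)$. Since $|\hat x|=1$, we have $\sum\hat Z_{tt'}^2\le(M/N)^4$. By Parseval's identity,
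$$\sum_{t,t'}Z_{tt'}\hat Z_{tt'}=\frac{M^4}{2N^4}\Big(|\langle\hat x,x^*\rangle|^2+|\langle\hat x,\check x^*\rangle|^2\Big).$$
The left side has expectation $\mathbb E\sum m_{tt'}\hat Z_{tt'}$, which is at most $Cn\kappa^{1/12}$ by Cauchy–Schwarz. ∎
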